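\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\HH}{\mathcal H}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Sharp Uniform-in-Time Propagation of Chaos for\\
Langevin-Regularized SVGD under Finite Moment Assumptions}
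\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate of uniform-in-time propagation of chaos for
Langevin-regularized Stein variational gradient descent, at every fixed noise
level and every interaction strength. The target satisfies a log-Sobolev
inequality and its potential has a bounded Hessian. If the initial law has a
finite second moment, the relative entropy of the $N$-particle law with respect
to the mean-field product law is bounded uniformly in $N$ and in time, and the
error in kernel Stein discrepancy is $O(N^{-1/2})$. If the initial law has a
moment of order $q\in[2,3]$, the relative entropy of $k$ particles is
$O(k^2/N^2+k^{q/2}/N^{q-1})$, uniformly in time. The first term is attained, and
the second is attained up to a logarithmic factor.

These results replace the model-dependent exponents of Banerjee and Kim by
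optimal ones, and they need neither dissipativity nor exponential moments. For
sub-Gaussian initial laws we also obtain optimal Wasserstein rates. The proof
keeps the Stein dissipation in the entropy relative to a moving product law. It
then passes to marginals through a self-normalized sum over blocks of particles.
\end{abstract}

\section{Introduction}

\subsection{Background: SVGD with Langevin noise}

Stein variational gradient descent (SVGD) \cite{LW16} moves a cloud of particles
toward a target $\pi(dx)\propto e^{-V(x)}dx$ on $\R^d$. Given a positive-definite
kernel $K$, its velocity field is
\[
 v_\rho(x)=\int B(x,y)\,\rho(dy),\qquad
 B(x,y)=-K(x,y)\nabla V(y)+\nabla_2K(x,y).
\]
Adding a Langevin term of strength $\varepsilon>0$ gives the system
\begin{equation}\label{eq:particles}
 dX_i(t)=\{v_{\mu^N_t}-\varepsilon\nabla V\}(X_i(t))\,dt+\sqrt{2\varepsilon}\,dW_i(t),
 \qquad \mu_t^N=\frac1N\sum_{j=1}^N\delta_{X_j(t)},
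\end{equation}
a continuous-time form of the algorithms in \cite{ZZCC20,PBS24}. The initial
positions are independent with law $\mu_0$. The mean-field limit is
\begin{equation}\label{eq:mf}
 dY_t=\{v_{\mu_t}-\varepsilon\nabla V\}(Y_t)\,dt+\sqrt{2\varepsilon}\,dW_t,
 \qquad \mu_t=\Law(Y_t).
\end{equation}
Write $P^N_t$ for the joint law of the particles and $P^{(k)}_{N,t}$ for the law
of the first $k$. Uniform-in-time propagation of chaos (PoC) compares
$P^{(k)}_{N,t}$ with $\mu_t^{\otimes k}$, and $\mu^N_t$ with $\mu_t$, by bounds
that do not depend on $t$.

\subsection{Known uniform-in-time rates}

For noisy SVGD, uniform bounds were obtained under a contraction condition in
\cite{ZZCC20}, and qualitative long-time consistency was proved in \cite{PBS24}.
The closest work is that of Banerjee and Kim \cite{BK26}, whose rates are, to our
knowledge, the best available without a contraction condition. They assume a
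log-Sobolev inequality (LSI) for $\pi$, a dissipative potential with bounded
Hessian, and a sub-Gaussian $\mu_0$. Following the cutoff method of \cite{BBK26},
they join a finite-time bound growing like $e^{Lt}$ to convergence toward $\pi$.
This gives $N^{-\theta/2}$ in kernel Stein discrepancy (KSD) and in marginal total
variation. Here $\theta<1$ depends on the model and tends to $0$ as $L$ grows.
They point out that the method gives no uniform bound in relative entropy
\cite[Remark~7.4]{BK26}, and they leave open the case of initial laws without
exponential moments \cite[Section~9.1]{BK26}.

For general mean-field diffusions, Lacker \cite{Lac23} showed that the optimal
order of the marginal relative entropy is $k^2/N^2$. The time-uniform version of
Lacker and Le Flem \cite{LL23} requires a uniform LSI for $\mu_t$ and noise that is
large relative to the interaction. Other sharp long-time results assume strong
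displacement convexity \cite{AL26}, concern stationary laws with weak interaction
\cite{Zha26}, or bound smooth observables on the torus \cite{DT25}. They do not
cover \eqref{eq:particles}, where the interaction has arbitrary strength and is in
general neither bounded nor globally Lipschitz. Moreover, if $\mu_0$ has
polynomial tails, then $\mu_t$ need not satisfy an LSI at any time.

\subsection{Main contributions}

We assume that $\pi$ satisfies an LSI, that $\nabla^2V$ is bounded, and that $K$ is
bounded with bounded derivatives; see Section~\ref{sec:setup}.

\medskip
\textbf{1. Bounded joint entropy under a second moment.}
For every $\mu_0$ with a finite second moment, Theorem~\ref{thm:global} gives
\begin{equation}\label{eq:intro1}
 \sup_{t\ge0}\KL(P_t^N\|\mu_t^{\otimes N})\le C,\qquad
 \sup_{t\ge0}\E\,\KSD_\pi^2(\mu_t^N,\mu_t)\le \frac CN .
\end{equation}
This settles both of the points left open above. As in \cite{JW18,BK26}, we
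differentiate an entropy relative to a moving product law. We do not absorb the
interaction into the Fisher information. Instead we integrate it by parts, as is
done for the fixed reference $\pi^{\otimes N}$ in \cite{BBG25} and
\cite[Theorem~4.5]{BK26}. This produces the negative term
$-N\,\E\,\KSD^2_\pi(\mu^N_t,\mu_t)$, a diagonal term, and an error whose
coefficient is integrable in time.

The use of relaxation estimates and an LSI for the limiting flow is known from
singular particle systems \cite{GLM21,CRS23,MRW24}. To make it available under
moment assumptions, we condition on the initial positions. We show that the
mean-field diffusion started at $x$ satisfies an LSI, with a constant independent
of $x$, after a time of order $\log(2+|x|)$.

\medskip
\textbf{2. Sharp marginal rates and a moment threshold.}
If $\mu_0$ has a finite moment of order $q\in[2,3]$, Theorem~\ref{thm:local} gives,
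for all $1\le k\le N$,
\begin{equation}\label{eq:intro2}
 \sup_{t\ge0}\KL(P^{(k)}_{N,t}\|\mu_t^{\otimes k})
 \le C\Big(\frac{k^2}{N^2}+\frac{k^{q/2}}{N^{q-1}}\Big).
\end{equation}
For $q=3$ this is $O(k^2/N^2)$. Proposition~\ref{prop:sharp} shows that the first
term is attained, and that for each $q\in[2,3)$ the second is attained up to a
power of $\log N$. The proof does not use the entropy hierarchy of
\cite{Lac23,LL23}, which is where smallness enters those time-uniform results.
We bound the conditional mean of the interaction field by averaging over blocks
of particles, using the classical sub-Gaussian bound for self-normalized
symmetric sums \cite{Efr69}. See \cite{VPFP26} for another passage from joint to
marginal entropy bounds.

\medskip
Table~\ref{tab:main} compares the resulting rates with those of \cite{BK26}.

\begin{table}[ht]
\centering
\caption{Uniform-in-time rates. The second column assumes a dissipative potential
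and a sub-Gaussian $\mu_0$, and $\theta<1$ depends on the model and the row. The
i.i.d.\ sampling rate $r_{N,d}$ is defined before Corollary~\ref{cor:W2}.}
\label{tab:main}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Quantity & \cite{BK26} & This paper & Condition on $\mu_0$ here\\
\hline
Joint KL & finite time only & $1$ & second moment\\
Expected KSD & $N^{-\theta/2}$ & $N^{-1/2}$ & second moment\\
$k$-marginal KL & finite time only & $k^2/N^2+k^{q/2}/N^{q-1}$ & moment $q\in[2,3]$\\
$k$-marginal TV & $C_kN^{-\theta/2}$ & $k/N$ & third moment\\
$k$-marginal $W_2^2$ & $C_kN^{-\theta}$ & $k^2/N^2$ & sub-Gaussian\\
Expected empirical $W_2^2$ & $N^{-\theta}+r_{N,d}$ & $r_{N,d}$ & sub-Gaussian\\
\hline
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:setup} contains the assumptions and the standard facts that we
use. Section~\ref{sec:one} studies a single mean-field particle.
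Sections~\ref{sec:global} and~\ref{sec:local} prove \eqref{eq:intro1} and
\eqref{eq:intro2}. Section~\ref{sec:sharp} gives the lower bounds, and
Section~\ref{sec:disc} lists what remains open. The appendix justifies the
differentiation of the entropy.

\section{Setup and assumptions}\label{sec:setup}

The following two assumptions are in force throughout. We write $\mathcal P_q$ for
the laws on $\R^d$ with a finite $q$th moment, and
$I(\rho\|\sigma)=\int|\nabla\log\frac{d\rho}{d\sigma}|^2d\rho$.

\begin{assumption}[Target and initial law]\label{ass:target}
The potential $V$ is $C^3$ and has a bounded Hessian. For some $\alpha>0$,
$I(\rho\|\pi)\ge2\alpha\KL(\rho\|\pi)$ for all $\rho$. Moreover,
$\mu_0\in\mathcal P_2$ and $P^N_0=\mu_0^{\otimes N}$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
The kernel $K$ is symmetric, positive definite and $C^3$. The function $K$, its
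derivatives of orders one and two, and $\nabla^3_{112}K$ are bounded.
\end{assumption}

These follow from Assumption~3.1 of \cite{BK26} together with either kernel
assumption there. We do not impose the diagonal bound or the concentration
hypothesis (Assumption~3.4) of that paper. Strong well-posedness of
\eqref{eq:particles} and \eqref{eq:mf}, finite-time second moment bounds, and local
H\"older regularity of the drifts and their gradients are proved in
\cite[Proposition~3.7, Lemma~B.1]{BK26}. Those proofs use only the assumptions
above.

Constants $C<\infty$ and $c>0$ may change from line to line. They depend on
$V,K,d,\varepsilon,\mu_0$ and the moment exponent $q$, but never on $N$, $k$, time,
or a starting point. Put $\gamma=\varepsilon\alpha$ and $\jb y=1+|y|$.

Let $\HH$ be the reproducing kernel Hilbert space of vector fields associated with
$K$, with norm $\|\cdot\|$. Set $\xi(y)=B(\cdot,y)\in\HH$ and
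$\mathcal T_\pi h=\nabla\cdot h-\nabla V\cdot h$. For $h\in\HH$ and $e\in\R^d$,
\[
 \langle h,K(\cdot,y)e\rangle=h(y)\cdot e,\quad
 \langle h,\xi(y)\rangle=\mathcal T_\pi h(y),\quad
 \|h\|_\infty\le C\|h\|,\quad \|\xi(y)\|\le C\jb y .
\]
Also $v_\rho=\int\xi\,d\rho$ and $v_\pi=0$; see \cite[Lemma~B.2]{BK26}. By definition,
$\KSD_\pi(\rho,\rho')=\|v_\rho-v_{\rho'}\|$. We abbreviate
\[
 v_t=v_{\mu_t},\qquad b_t=v_t-\varepsilon\nabla V,\qquad w_t=v_{\mu^N_t}-v_t .
\]
Each particle has drift $b_t+w_t$, and $\KSD_\pi(\mu^N_t,\mu_t)=\|w_t\|$.

We use four groups of standard facts. Given a probability measure $\sigma$, let
$\|g\|_{\psi_2}$ be the infimum of those $s$ with $\int e^{\|g\|^2/s^2}d\sigma\le2$.

\begin{itemize}
\item[(F1)] \emph{Entropy inequalities.} One has
$\int\Phi\,d\rho\le\KL(\rho\|\sigma)+\log\int e^\Phi d\sigma$. In particular,
$\int\|g\|^2d\rho\le\|g\|_{\psi_2}^2(1+\KL(\rho\|\sigma))$. The weighted Pinsker
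inequality \cite{BV05} reads
$\int\|g\|\,d|\rho-\sigma|\le C\|g\|_{\psi_2}\KL(\rho\|\sigma)^{1/2}$.

\item[(F2)] \emph{Sums in Hilbert space.} Independent centered vectors $D_j$ satisfy,
for $\lambda>0$,
$\E\cosh(\lambda\|\sum D_j\|)\le\prod\E(e^{\lambda\|D_j\|}-\lambda\|D_j\|)$
\cite{PS86}. Hence $\|\sum D_j\|_{\psi_2}^2\le C\sum\|D_j\|_{\psi_2}^2$. Also,
$\E e^{\|\sum D_j\|}\le C_M$ if $\|D_j\|\le M$ and $\sum\E\|D_j\|^2\le M$. If the
$D_j$ are independent and symmetric, with no moment condition, conditioning on
their values up to sign gives
\begin{equation}\label{eq:selfnorm}
 \E\exp\Big(c\,\frac{\|\sum_j D_j\|^2}{\sum_j\|D_j\|^2}\Big)\le2\qquad(0/0:=0).
\end{equation}

\item[(F3)] \emph{Girsanov bounds} \cite{Leo12}. Consider a diffusion $Y$ with noise
$\sqrt{2\varepsilon}\,dW$ and a locally Lipschitz drift of linear growth. Adding an
adapted drift $a_s$ gives a path law on $[0,t]$ whose entropy relative to the
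original one is at most $(4\varepsilon)^{-1}\int_0^t\E|a_s|^2ds$. For the laws at
time $t$, one may replace $a_s$ by $\E[a_s\mid Y_s]$, by the mimicking theorem
\cite[Corollary~3.7]{BS13}. Conversely, for a fixed starting point, conditioning on
an event $E$ adds an adapted drift with
$\int\E[|a_s|^2\mid E]\,ds\le-4\varepsilon\log\PP(E)$.

\item[(F4)] \emph{Consequences of the LSI} \cite[Chapter~5]{BGL14}. The law $\pi$ is
sub-Gaussian and satisfies a Poincar\'e inequality. Let $\mathsf P_r$ be the
semigroup of the Langevin diffusion with drift $-\varepsilon\nabla V$ and noise
$\sqrt{2\varepsilon}\,dW$, and put $\|g\|_p=(\int g^pd\pi)^{1/p}$. Forward and
reverse hypercontractivity state that
\[
 \|g\|_{1-\eta}\|h\|_{1-\eta}\le\int h\,\mathsf P_rg\,d\pi
 \le\|g\|_{1+\eta}\|h\|_{1+\eta}
 \qquad(g,h\ge0,\quad e^{-\gamma r}\le\eta<1).
\]
\end{itemize}

\section{Relaxation of a single mean-field particle}\label{sec:one}

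Let $\nu_t^x$ be the law at time $t$ of
\begin{equation}\label{eq:linear}
 dY_t=b_t(Y_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad Y_0=x .
\end{equation}
Then $\mu_t=\int\nu^x_t\,\mu_0(dx)$. By parabolic regularity,
$f^x_t=d\nu_t^x/d\pi$ is positive and $C^{1,2}$ in $(t,y)$ for $t>0$.

We recall a bound from \cite[Theorem~1.2]{MPZ21}. Suppose that a drift is uniformly
Lipschitz and bounded at the origin. Then the transition density from $x$ over a
unit time interval is at most
\begin{equation}\label{eq:aronson}
 Ce^{-c|z-z_x|^2},\qquad\text{for a point $z_x$ with }|z_x|\le C\jb x .
\end{equation}

\begin{lemma}[Decay of the mean-field velocity]\label{lem:v}
For $j=0,1,2$ and $t\ge0$, $\|\nabla^jv_t\|_\infty\le Ce^{-\gamma t}$.
\end{lemma}

\begin{proof}
We have $|\nabla_1^jB(x,y)|\le C\jb y$, which gives the claim on $[0,1]$. By
\eqref{eq:aronson}, $\mu_1$ has a bounded density. Since $\mu_1\in\mathcal P_2$, it
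follows that $\KL(\mu_1\|\pi)<\infty$. The dissipation identity
$\frac d{dt}\KL(\mu_t\|\pi)=-\|v_t\|^2-\varepsilon I(\mu_t\|\pi)$ of
\cite[Proposition~4.1]{BK26} gives $\KL(\mu_t\|\pi)\le Ce^{-2\gamma t}$ for $t\ge1$.
Apply the weighted Pinsker inequality to
$\nabla^jv_t=\int\nabla_1^jB(\cdot,y)\,(\mu_t-\pi)(dy)$.
\end{proof}

\subsection{Pointwise bounds on the density}

\begin{proposition}[Tails and logarithmic gradient]\label{prop:density}
There are $a>0$ and $t_0\ge1$ such that, for all $x,y\in\R^d$,
\begin{align}
 \int e^{a|z|^2}\nu^x_t(dz)&\le C\exp\big(Ce^{-\gamma t}|x|^2\big),&&t\ge0,
 \label{eq:tail}\\
 |\log f_t^x(y)|+|\nabla\log f^x_t(y)|^2&\le Ce^{-ct}\big(\jb x^2+\jb y^2\big),&&t\ge t_0.
 \label{eq:pointwise}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: tails.} Suppose that $g\pi$ is a probability measure with Lebesgue
density at most $C$, and that $\int e^{c|z|^2}g\,d\pi\le e^{C\jb x^2}$. Then
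$g(z)\le e^{C\jb z^2}$. For small $\eta>0$, Jensen's inequality therefore gives
$\int g^{1+\eta}d\pi\le e^{C\eta\jb x^2}$. By Cauchy--Schwarz,
$\int g^{1-\eta}d\pi\int g^{1+\eta}d\pi\ge1$. Thus
\begin{equation}\label{eq:regular}
 \big|\log\|g\|_p\big|\le C|p-1|\jb x^2\qquad\text{for }|p-1|\le c .
\end{equation}
By \eqref{eq:aronson}, this applies to the density $p(x,\cdot)$ of
$\mathsf P_1(x,\cdot)$ with respect to $\pi$. Write
$\mathsf P_sg(y)=\int p(y,\cdot)\mathsf P_{s-1}g\,d\pi$ and use (F4). For large $s$,
$\eta=e^{-\gamma(s-1)}$ and every $g\ge0$, we obtain
\begin{equation}\label{eq:twosided}
 e^{-C\eta\jb y^2}\|g\|_{1-\eta}\le\mathsf P_sg(y)\le e^{C\eta\jb y^2}\|g\|_{1+\eta}.
\end{equation}
Taking $g=e^{2a|\cdot|^2}$ with $a$ small yields
\begin{equation}\label{eq:langtail}
 \mathsf P_se^{2a|\cdot|^2}(y)\le C\exp(Ce^{-\gamma s}|y|^2).
\end{equation}
After decreasing $a$, this also holds for $s$ in a bounded interval, since there the
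Langevin diffusion is at most $C(\jb y+\sup_{r\le s}|W_r|)$ in norm. The Girsanov
density of \eqref{eq:linear} with respect to the Langevin diffusion has second
moment at most $\exp(C\int_0^\infty\|v_r\|_\infty^2dr)\le C$. Now \eqref{eq:tail}
follows from \eqref{eq:langtail} by Cauchy--Schwarz.

\emph{Step 2: the density.} Fix $x$, write $f=f^x$, and let $0<s<t$. With respect to
the stationary Langevin diffusion, the law of \eqref{eq:linear} on $[s,t]$ has density
\[
 f_s(Y_s)\exp\Big\{\frac1{2\varepsilon}\int_s^tv_r(Y_r)\circ dY_r
 -\int_s^t\Big(\frac12\mathcal T_\pi v_r+\frac{|v_r|^2}{4\varepsilon}\Big)(Y_r)\,dr\Big\}.
\]
Time reversal preserves the stationary law and changes the sign of the
Stratonovich integral. Hence, for almost every $y$,
\begin{equation}\label{eq:FK}
 f_t(y)=\E[f_s(Y_{t-s})\mathcal Z],
\end{equation}
where $Y$ is now the Langevin diffusion started at $y$, and
\[
 \log\mathcal Z=-\int_0^{t-s}\frac{v_{t-r}(Y_r)}{\sqrt{2\varepsilon}}\cdot dW_r
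 -\int_0^{t-s}\Big(\frac{|v_{t-r}|^2}{4\varepsilon}+\mathcal T_\pi v_{t-r}\Big)(Y_r)\,dr .
\]
Take $s=t/2$ large and $\eta=e^{-\gamma(s-1)}$. By Lemma~\ref{lem:v}, the martingale
term has quadratic variation at most $C\eta^2$. The other term is bounded by
$C\eta\int_0^se^{-\gamma(s-r)}\jb{Y_r}dr$. Cauchy--Schwarz, Jensen's inequality in
$r$, and \eqref{eq:langtail} give $\E\mathcal Z^\lambda\le e^{C\jb y^2}$ for
$|\lambda|\le2/\eta$.

Apply H\"older's inequality to \eqref{eq:FK} with exponents $(1+\eta,1+1/\eta)$, and
its reverse form with exponents $(1-\eta,1-1/\eta)$. Then use \eqref{eq:twosided}
with $g=f_s^{1\pm\eta}$. The result is
\[
 e^{-C\eta\jb y^2}\|f_s\|_{(1-\eta)^2}\le f_t(y)\le e^{C\eta\jb y^2}\|f_s\|_{(1+\eta)^2}.
\]
By \eqref{eq:aronson} and \eqref{eq:tail}, the estimate \eqref{eq:regular} applies to
$f_s$. For large $t$, and all $y$ by continuity, we conclude that
\begin{equation}\label{eq:logf}
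 |\log f_t(y)|\le\delta\big(\jb x^2+\jb y^2\big),\qquad\delta=Ce^{-\gamma t/2}.
\end{equation}

\emph{Step 3: the gradient.} We use a coupling by change of measure, as in
\cite{ATW06}. Let $\hat Y$ start at $y$ and have drift
$-v_{t-r}-\varepsilon\nabla V$ for $r\in[0,1]$. Formula \eqref{eq:FK} with $s=t-1$ reads
\[
 f_t(y)=\E G,\qquad
 G=f_{t-1}(\hat Y_1)\exp\Big(-\int_0^1\mathcal T_\pi v_{t-r}(\hat Y_r)\,dr\Big).
\]
Put $Y^*=\sup_{r\le1}\jb{\hat Y_r}$, so that $\E e^{c(Y^*)^2}\le e^{C\jb y^2}$. Let
$\hat\PP=(G/\E G)\,\PP$ and $\kappa=\KL(\hat\PP\|\PP)$. By \eqref{eq:logf} and
Lemma~\ref{lem:v}, $|\log(G/\E G)|\le C\delta(\jb x^2+(Y^*)^2)$. For large $t$, the
entropy $\kappa$ is therefore finite, and
\[
 \kappa\le C\delta\big(\jb x^2+\hat\E(Y^*)^2\big),\qquad
 \hat\E(Y^*)^2\le C\big(\jb y^2+\kappa\big),
\]
the second inequality by (F1). Hence $\kappa\le C\delta(\jb x^2+\jb y^2)$ for large $t$.

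For $|h|\le1$, the path $\hat Y_r+(1-r)h$ starts at $y+h$ and ends at $\hat Y_1$.
Since the drift is Lipschitz, Girsanov's theorem gives
\[
 f_t(y+h)=\E\big[G\,e^{M-[M]/2+\Psi}\big].
\]
Here $M$ is a stochastic integral with quadratic variation $[M]\le C|h|^2$. The term
$\Psi$ is the change in the integral of $-\mathcal T_\pi v$, and
$|\Psi|\le C\delta|h|Y^*$ by Lemma~\ref{lem:v}. Since
$\E e^{\lambda M}\le e^{C\lambda^2|h|^2}$ for all $\lambda$, (F1) gives
$|\hat\E M|\le C|h|\sqrt\kappa$. By Jensen's inequality under $\hat\PP$,
\[
 \log f_t(y+h)-\log f_t(y)\ge-C\sqrt\delta\,|h|\big(\jb x+\jb y\big)-C|h|^2 .
\]
This holds for almost every $(y,h)$, and so for all by continuity. Letting $h\to0$ in
each direction proves \eqref{eq:pointwise}.
\end{proof}

\subsection{A log-Sobolev inequality after a logarithmic delay}

The next lemma is a quantitative case of the Aida--Shigekawa perturbation principle
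\cite{AS94}.

\begin{lemma}[Small quadratic perturbations]\label{lem:LSI}
There is $\delta_0>0$ with the following property. If $\nu=f\pi$ is a probability
measure, $f\in C^1$, and $|\log f|+|\nabla\log f|^2\le\delta_0\jb y^2$, then
$\KL(\cdot\|\nu)\le CI(\cdot\|\nu)$.
\end{lemma}

\begin{proof}
Let $h$ be bounded and Lipschitz. Put $g=h\sqrt f$ and
$\mathcal E=\int|\nabla g|^2d\pi$, which is finite for small $\delta_0$. The LSI for
$\pi$ and (F1) give $\int\jb y^2g^2d\pi\le C(\mathcal E+\int h^2d\nu)$. Also
$\mathcal E\le2\int|\nabla h|^2d\nu+\delta_0\int\jb y^2g^2d\pi$. For small $\delta_0$,
it follows that
\begin{equation}\label{eq:energy}
 \mathcal E\le4\int|\nabla h|^2d\nu+C\delta_0\int h^2d\nu .
\end{equation}
This gives the defective LSI
\[
 \mathrm{Ent}_\nu(h^2)=\mathrm{Ent}_\pi(g^2)-\int g^2\log f\,d\pi
 \le C\int(|\nabla h|^2+h^2)\,d\nu .
\]
Next, $\int(1-\sqrt f)^2d\pi\le-\int\log f\,d\pi\le C\delta_0$. If $\int h\,d\nu=0$, then
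$\int g\,d\pi=\int g(1-\sqrt f)\,d\pi$. The Poincar\'e inequality for $\pi$ then gives
$\int h^2d\nu\le C\mathcal E+C\delta_0\int h^2d\nu$. Together with \eqref{eq:energy},
this is a Poincar\'e inequality for $\nu$ when $\delta_0$ is small. A defective LSI and
a Poincar\'e inequality imply an LSI, with a constant depending only on theirs
\cite[Proposition~5.1.3]{BGL14}.
\end{proof}

Set $\tau(x)=C_0(1+\log\jb x)$, with $C_0\ge t_0$ large. By \eqref{eq:pointwise}, the
lemma applies to $\nu^x_t$ whenever $t\ge\tau(x)$. Note that
\begin{equation}\label{eq:late}
 \one\{\tau(x)>t\}\le Ce^{-ct}\jb x^2 .
\end{equation}
For a configuration $\bx=(x_i)$ of any size, let $Q^\bx_t=\bigotimes_i\nu_t^{x_i}$. We
call $L=\{i:\tau(x_i)>t\}$ the set of indices that are \emph{late} at time $t$. The
chain rule for entropy and tensorization of the LSI over $L^c$ give, for $t\ge t_0$,
\begin{equation}\label{eq:partialLSI}
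 \KL(\rho\|Q^\bx_t)\le CI(\rho\|Q^\bx_t)
 +\KL\Big(\rho_L\,\Big\|\,\bigotimes_{i\in L}\nu^{x_i}_t\Big),
\end{equation}
where $\rho_L$ is the marginal of $\rho$ on the late coordinates.

\section{Uniform-in-time bounds for the joint law}\label{sec:global}

\subsection{Fluctuations given the initial positions}

Let $\PP^\bx$ be the law of \eqref{eq:particles} started at $\bx\in(\R^d)^N$. Call $i$
\emph{far} if $|x_i|^2>N$. For $S\subset\{1,\dots,N\}$, set
\[
 m_S=\frac1N\sum_{i\in S}\big(1+\min(|x_i|^2,N)\big),\qquad m=m_{\{1,\dots,N\}},\qquad
 \Theta=\frac1N\sum_{i\text{ far}}|x_i|^2 .
\]
There are at most $m$ far indices, so
\begin{equation}\label{eq:far}
 \frac1N\Big(\sum_{i\text{ far}}|x_i|\Big)^2\le m\Theta .
\end{equation}

Functions of $\bx$ are viewed as random variables through $\bx=X(0)$. A family of
nonnegative random variables is \emph{tame} if each of its moments is bounded
uniformly in $N$, $k$ and the time parameters. Sums and products of tame variables
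are tame. So are their time integrals against weights of bounded total mass, by
Minkowski's inequality. We use the generic symbols
\[
 R,\ R_t\ \text{ for tame variables},\qquad A=Ce^{Cm},\qquad\Lambda=A\Theta,\qquad
 \omega_t=e^{-ct}+N^{-1}.
\]
Like $C$ and $c$, they may change from line to line.

The variable $m-1$ is a sum of independent terms in $[0,1]$ with bounded total mean.
Hence $A$ is tame. If $\mu_0\in\mathcal P_q$ with $q\ge2$, then
\begin{equation}\label{eq:Lambda}
 \E\Lambda+\E\Lambda^{q/2}\le CN^{1-q/2}.
\end{equation}
Indeed, $\Theta$ is either $0$ or larger than $1$, so
$\Theta\le\Theta^{q/2}\le m^{q/2-1}N^{-q/2}\sum_i|x_i|^q$. Deleting the $i$th term of
$m$ changes it by at most $2$ and makes it independent of $x_i$.

Define
\[
 \bar\xi_t(x)=\int\xi\,d\nu^x_t,\qquad
 \zeta_t(x,y)=K(\cdot,y)\nabla\log f_t^x(y)\quad(t\ge t_0).
\]
Then $\int\bar\xi_t\,d\mu_0=v_t$. Proposition~\ref{prop:density} and integration by
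parts give
\begin{equation}\label{eq:zeta}
 \|\zeta_t(x,y)\|\le Ce^{-ct}(|x|+\jb y),\qquad
 \int\zeta_t(x,\cdot)\,d\nu^x_t=-\bar\xi_t(x),\qquad
 \|\bar\xi_t(x)\|\le Ce^{-ct}\jb x .
\end{equation}
The last bound extends to $t\le t_0$ by \eqref{eq:tail}.

\begin{lemma}[Fluctuation bounds]\label{lem:fluct}
Let $\rho$ be a law on $(\R^d)^N$ and $J=\KL(\rho\|Q^\bx_t)$. Then
\begin{align}
 \frac1N\int\Big\|\sum_{i\in S}\{\xi(y_i)-\bar\xi_t(x_i)\}\Big\|^2d\rho
 &\le Cm_S(1+J)+Ce^{-ct}m\Theta,\label{eq:fa}\\
 \frac1N\int\Big\|\sum_i\{\zeta_t(x_i,y_i)+\bar\xi_t(x_i)\}\Big\|^2d\rho
 &\le Ce^{-ct}m(1+J+\Theta)\qquad(t\ge t_0),\label{eq:fb}\\
 \frac1N\Big\|\sum_i\{\bar\xi_t(x_i)-v_t\}\Big\|^2
 &\le e^{-ct}\big(R_t(\bx)+Cm\Theta\big).\label{eq:fc}
\end{align}
\end{lemma}

\begin{proof}
Consider maps $g_i$ with $\|g_i(y)\|\le\sigma|x_i|+\jb y$, where
$e^{-\gamma t/2}\le\sigma\le1$. Use \eqref{eq:tail} and the inequality
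$(|y|-r)_+^2\le(|y|^2-r^2)_+$ with $r=C\sigma|x_i|$. This gives
$\|g_i\|\le C\sigma|x_i|+G_i$, where $\|G_i\|_{\psi_2}\le C$ under $\nu^{x_i}_t$.

If $i$ is not far, we use $\|g_i\|_{\psi_2}\le C\jb{x_i}$. If $i$ is far, we split
$g_i$ into a part bounded by $C\sigma|x_i|$ and a part bounded by $G_i$. Center each
part. The sum of the bounded parts is controlled by \eqref{eq:far}. By (F2), the sum
of the other parts over $S$ has squared $\psi_2$ norm at most $CNm_S$. Hence (F1) gives
\[
 \frac1N\int\Big\|\sum_{i\in S}\Big\{g_i(y_i)-\int g_i\,d\nu^{x_i}_t\Big\}\Big\|^2d\rho
 \le Cm_S(1+J)+C\sigma^2m\Theta .
\]
The choice $g_i=\xi/C$, $\sigma=e^{-\gamma t/2}$ proves \eqref{eq:fa}. The choice
$g_i=e^{ct}\zeta_t(x_i,\cdot)/C$, $\sigma=1$ proves \eqref{eq:fb}.

For \eqref{eq:fc}, put $h=e^{ct}\bar\xi_t$, so that $\|h(x)\|\le C\jb x$. The vectors
$N^{-1/2}h(x_i)\one\{|x_i|^2\le N\}$ are bounded and have bounded total variance. By
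(F2), the norm of their centered sum is tame. The remaining terms are controlled by
\eqref{eq:far}, and their centering by $\sqrt N\int_{|x|^2>N}|x|\,d\mu_0\le C$.
\end{proof}

\subsection{Stein dissipation relative to the moving product}

We prove the entropy bound for the system conditioned on an event. This yields tail
bounds, which are needed in Section~\ref{sec:local}.

\begin{proposition}[Conditioned moving-product entropy]\label{prop:cond}
Let $E$ be an event determined by the trajectories on a bounded time interval, with
$\kappa=-\log\PP^\bx(E)<\infty$. Let $\rho_t$ be the law of $X(t)$ under
$\PP^\bx(\cdot\mid E)$. Then
\[
 \KL(\rho_t\|Q^\bx_t)\le R_t(\bx)+A(\omega_t\Theta+\kappa),\qquad t\ge0,
\]
where $R_t$ is tame and does not depend on $E$.
\end{proposition}

\begin{proof}
Write $\tilde\E$ for the conditioned expectation. By (F3), particle $i$ has drift
$(b_t+w_t)(X_i)+a_i(t)$, with $\int\tilde\E|a(t)|^2dt\le4\varepsilon\kappa$. Put
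\[
 J=\KL(\rho_t\|Q^\bx_t),\qquad I=I(\rho_t\|Q^\bx_t),\qquad
 \mathcal D=N\tilde\E\|w_t\|^2 .
\]
Let $r_t$ denote any quantity of the form $e^{-ct}(R_t+A\Theta)$, so that
$\int_0^\infty r_t\,dt\le R+A\Theta$. By \eqref{eq:fa} and \eqref{eq:fc},
\begin{equation}\label{eq:D}
 \mathcal D\le Cm(1+J)+r_t .
\end{equation}
By (F3), $J(t)\le C\int_0^t\mathcal D+C\kappa$. Gr\"onwall's lemma then gives
\begin{equation}\label{eq:short}
 J(t)+\int_0^t\mathcal D\le R+A(\Theta+\kappa),\qquad t\le t_0 .
\end{equation}
This proves the claim for $t\le t_0$.

\emph{Step 1: the dissipation inequality.} For almost every $t\ge t_0$,
Lemma~\ref{lem:chain} gives
\[
 J'=-\varepsilon I
 +\tilde\E\sum_i\{w_t(X_i)+a_i\}\cdot\nabla_i\log\frac{\rho_t}{Q^\bx_t}(X).
\]
The term containing $a$ is at most $\frac\varepsilon2I+C\tilde\E|a|^2$. We integrate the
other term by parts. This is justified because $I<\infty$, $\rho_t$ has a second moment,
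and the field and its divergence grow at most linearly.

The field $w_t$ itself depends on $X_i$. The divergence of $w_t(X_i)$ in the $i$th
variable is therefore $(\nabla\cdot w_t)(X_i)-N^{-1}C^\star(X_i)$, where
$C^\star(y)=-(\nabla_2\cdot B)(y,y)$. Since
$\nabla\log\nu^x_t=\nabla\log f^x_t-\nabla V$, we get
\begin{align}
 &\tilde\E\sum_iw_t(X_i)\cdot\nabla_i\log\frac{\rho_t}{Q^\bx_t}(X)\notag\\
 &\qquad=-\tilde\E\Big\langle w_t,\sum_i\{\xi(X_i)+\zeta_t(x_i,X_i)\}\Big\rangle
   +\frac1N\sum_i\tilde\E C^\star(X_i)\notag\\
 &\qquad=-\mathcal D-\tilde\E\Big\langle w_t,\sum_i\{\zeta_t(x_i,X_i)+v_t\}\Big\rangle
   +\frac1N\sum_i\tilde\E C^\star(X_i).\label{eq:stein}
\end{align}
By Young's inequality, \eqref{eq:fb} and \eqref{eq:fc}, the middle term is at most
$\frac12\mathcal D+Ce^{-ct}mJ+r_t$. Next, $|C^\star(y)|\le C\jb y$, and (F1) with
\eqref{eq:tail} gives
\[
 \frac1N\sum_i\tilde\E|X_i|^2\le C\big(1+J+e^{-\gamma t}(m+\Theta)\big).
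\]
So the last term of \eqref{eq:stein} is at most $C(1+\sqrt J)+r_t$. Altogether,
\begin{equation}\label{eq:diff}
 J'+\frac\varepsilon2I+\frac12\mathcal D
 \le Ce^{-ct}mJ+C(1+\sqrt J)+r_t+C\tilde\E|a|^2 .
\end{equation}

\emph{Step 2: polynomial growth.} Insert $\sqrt J\le(1+t)^2+(1+t)^{-2}J$ into
\eqref{eq:diff}. The coefficient of $J$ then has time integral at most $Cm$.
Gr\"onwall's lemma and \eqref{eq:short} give
\begin{equation}\label{eq:poly}
 J(t)+\int_0^t\mathcal D\le M_t:=(1+t)^3R+A(\Theta+\kappa),\qquad t\ge0 .
\end{equation}

\emph{Step 3: the uniform bound.} Let $\beta_t$ be the fraction of indices that are late
at time $t$. Apply (F3) to those coordinates. The last term of \eqref{eq:partialLSI} is
then at most $C\beta_t\int_0^t\mathcal D+C\kappa$, so $J\le C(I+\beta_tM_t+\kappa)$.
Use this and \eqref{eq:poly} in \eqref{eq:diff}, and absorb $C\sqrt J$ by Young's
inequality:
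\begin{equation}\label{eq:diff2}
 J'+cJ\le C(1+\kappa)+C(e^{-ct}m+\beta_t)M_t+r_t+C\tilde\E|a|^2 .
\end{equation}
We have two bounds on $\beta_t$. Applying \eqref{eq:late} to the indices that are not
far gives $\beta_t\le Cm\omega_t$. Applying it to all indices gives
$\beta_t\le\beta_t^{1/2}\le Ce^{-ct}(m+\Theta)^{1/2}$. The first bound yields
$\beta_tA(\Theta+\kappa)\le A(\omega_t\Theta+\kappa)$. The second yields
$\beta_t(1+t)^3R\le R^2+Ce^{-ct}(m+\Theta)$. Thus \eqref{eq:diff2} becomes
\[
 J'+cJ\le R_t+A(\omega_t\Theta+\kappa)+C\tilde\E|a|^2 .
\]
Integrating from $t_0$ and using \eqref{eq:short} completes the proof.
\end{proof}

Let $Z_i=(X_i(0),X_i(t))$ and $\mathfrak q_t(dx,dy)=\mu_0(dx)\nu^x_t(dy)$. By the
proposition, the law of $(Z_1,\dots,Z_N)$ has a density with respect to
$\mathfrak q_t^{\otimes N}$. Let $F_t$ be this density evaluated at $(Z_1,\dots,Z_N)$.

\begin{corollary}[Almost sure bounds]\label{cor:as}
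For each $t\ge0$, almost surely,
\begin{align}
 \log^+F_t+N\|w_t\|^2&\le R+\omega_t\Lambda,\label{eq:as1}\\
 \frac1N\Big\|\sum_{i\in S}\{\xi(X_i(t))-\bar\xi_t(x_i)\}\Big\|^2
 &\le m_SR+\omega_t\Lambda .\label{eq:as2}
\end{align}
The set $S$ may depend on $X(0)$ and on variables independent of the system. The moment
bounds for $R$ do not depend on $S$.
\end{corollary}

\begin{proof}
Fix $\bx$ and $S$, and let $\Phi$ be a function of $X(t)$. Suppose that
$\E^\bx[\Phi\mid E]\le u-u'\log\PP^\bx(E)$ for all $E\in\sigma(X(t))$ of positive
probability, with $u'>0$. The choice $E=\{\Phi>u+u'z\}$ gives $\PP^\bx(E)\le e^{-z}$.
Hence $(\Phi-u)_+/u'$ is tame.

For $\Phi=\log F_t$ we have $\E^\bx[\Phi\mid E]=J(t)-\kappa$. For $\Phi=N\|w_t\|^2$ we
have \eqref{eq:D}. In both cases, Proposition~\ref{prop:cond} allows
$u=R_t+\omega_t\Lambda$ and $u'=A$. For \eqref{eq:as2} with $S$ nonempty, the proposition
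and \eqref{eq:fa} allow $u=m_SR_t+\omega_t\Lambda$ and $u'=m_SA$.
\end{proof}

\begin{theorem}[Uniform-in-time PoC in joint entropy and KSD]\label{thm:global}
Under Assumptions~\ref{ass:target} and~\ref{ass:kernel}, for all $N\ge1$,
\[
 \sup_{t\ge0}\KL(P^N_t\|\mu_t^{\otimes N})\le C .
\]
For every $q\ge2$ such that $\mu_0\in\mathcal P_q$,
\[
 \sup_{t\ge0}\E\,\KSD^q_\pi(\mu^N_t,\mu_t)\le CN^{-q/2}.
\]
\end{theorem}

\begin{proof}
Projecting out the initial positions gives
$\KL(P^N_t\|\mu_t^{\otimes N})\le\E\log F_t$. Both claims now follow from
\eqref{eq:as1} and \eqref{eq:Lambda}.
\end{proof}

\section{Sharp uniform-in-time PoC for marginal laws}\label{sec:local}

Fix $1\le k\le N$, and put
\[
 n=\lfloor N/k\rfloor,\qquad \varrho=\frac{k^2}{N^2}+\frac{k^{q/2}}{N^{q-1}} .
\]
Given their initial and current positions, the first $k$ particles feel the field
\[
 \E[w_t\mid Z_1,\dots,Z_k]=\bar w_t+\phi_t,\qquad\text{where }\bar w_t=\E w_t .
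\]
We first bound the centered part $\phi_t$. The mean $\bar w_t$ will be handled by the
Stein dissipation.

\subsection{The conditional mean of the interaction field}

In this subsection, $\mu_0\in\mathcal P_q$ with $q\in(2,3]$. Divide the first $nk$
indices into $n$ consecutive blocks of size $k$. Take an independent copy of the particle
system and mark its quantities by primes. From now on $\Lambda$ stands for
$A\Theta+A'\Theta'$, which still satisfies \eqref{eq:Lambda}.

Let $\psi$ be an $\HH$-valued function of $(Z_1,\dots,Z_k)$. Write $\psi_j$ and $\psi_j'$
for the same function evaluated on block $j$ of the two copies. Set
$D_j=\psi_j-\psi'_j$ and $\Gamma=\E\|\psi_1\|^2$.

We will take $\psi=\chi\phi_t$, where $\chi$ is an indicator function of
$(x_1,\dots,x_k)$. The field $w_t$ is a symmetric function of the exchangeable vector
$(Z_i)$. Hence $\E\langle w_t-\bar w_t,\psi_j\rangle=\Gamma<\infty$ for every $j$. It
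follows that $U=w_t-w_t'$ satisfies
\begin{equation}\label{eq:U}
 \E\Big\langle U,\sum_{j=1}^nD_j\Big\rangle=2n\Gamma .
\end{equation}

\begin{lemma}[Self-normalized block estimate]\label{lem:block}
Let $U$ be any $\HH$-valued random variable that satisfies \eqref{eq:U} and
$N\|U\|^2\le R+\omega_t\Lambda$. Then
\[
 k\Gamma\le C\varrho\,\big\{(\sqrt N\,\E\|U\|)^{1/2}+\omega_t\big\}.
\]
\end{lemma}

\begin{proof}
Put $\Phi=N\|U\|^2$ and $T=\|\sum_jD_j\|^2/\sum_j\|D_j\|^2$, so that $T\le n$. We have
$\E\sum_j\|D_j\|^2\le2n\Gamma$. Cauchy--Schwarz in \eqref{eq:U} gives
$(2n\Gamma)^2\le2n\Gamma\,\E[\|U\|^2T]$. Since $2n\ge N/k$,
\begin{equation}\label{eq:Gamma}
 k\Gamma\le\frac{k^2}{N^2}\,\E[\Phi T].
\end{equation}
Under $\mathfrak q_t^{\otimes2N}$, the $D_j$ are independent and symmetric. Thus
\eqref{eq:selfnorm} gives $\E[e^{cT}/(F_tF_t')]\le2$, and
$(cT-\log F_t-\log F'_t)_+$ is tame. By \eqref{eq:as1}, we may choose $R$ and $\Lambda$
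so that both $T$ and $\Phi$ are at most $R+\omega_t\Lambda$.

On $\{R\ge\omega_t\Lambda\}$, we have $\Phi T\le\Phi^{1/4}(2R)^{7/4}$. On the complement,
\[
 \Phi T\le2\omega_t\Lambda\min(n,2\omega_t\Lambda)\le C\omega_t\,n^{2-q/2}\Lambda^{q/2}.
\]
By Cauchy--Schwarz and \eqref{eq:Lambda},
\[
 \E[\Phi T]\le C(\E\Phi^{1/2})^{1/2}+C\omega_t\,(N/k)^{2-q/2}N^{1-q/2}.
\]
Substituting into \eqref{eq:Gamma} proves the lemma.
\end{proof}

The LSI gives no decay for the late coordinates. We must therefore also show that their
share of $\phi_t$ is integrable in time. Let $\ell_t$ be the number of late indices among
$1,\dots,k$, and let $p_t=\mu_0(\tau>t)$. By \eqref{eq:late}, $p_t\le Ce^{-ct}$.

\begin{proposition}[Bounds on the conditional field]\label{prop:phi}
One has
\[
 \sup_{t\ge0}k\,\E\|\phi_t\|^2\le C\varrho,\qquad
 \int_0^\infty\E\big[\ell_t\|\phi_t\|^2\big]\,dt\le C\varrho .
\]
\end{proposition}

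\begin{proof}
The first bound is Lemma~\ref{lem:block} with $\chi=1$ and $U=w_t-w'_t$.

For the second, fix $t$ with $p_t>0$. Put $\delta=\sqrt{p_t}$ and
$\chi=\one\{\ell_t\ge\delta k\}$. Since $\ell_t\le\delta k+k\chi$,
\begin{equation}\label{eq:split}
 \E[\ell_t\|\phi_t\|^2]\le C\delta\varrho+k\Gamma .
\end{equation}
We bound $\Gamma$ by constructing a solution $U$ of \eqref{eq:U} that is small in $L^1$.

\emph{Step 1: exchanging rare blocks.} Call a block \emph{marked} if at least $\delta k$
of its indices satisfy $\max(\tau(x_i),\tau(x'_i))>t$. By Markov's inequality, this has
probability at most $2\delta$. On an unmarked block, $D_j=0$. Let $S$ be the union of the
marked blocks. It depends only on the unordered pairs $\{x_i,x'_i\}$.

Let $\mathbb M$ be the joint law of the two copies on $[0,t]$. Let $\iota$ be the map
that exchanges the trajectories $X_i$ and $X'_i$ for all $i\in S$. It is an involution,
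it preserves the initial law, and it changes the sign of $\sum_jD_j$. For $s\le t$,
\[
 w_s\circ\iota=w_s-\Delta_s,\qquad w'_s\circ\iota=w'_s+\Delta_s,\qquad
 \Delta_s=\frac1N\sum_{i\in S}\{\xi(X_i(s))-\xi(X'_i(s))\}.
\]

\emph{Step 2: the field changes little.} We claim that
\begin{equation}\label{eq:Delta}
 N\|\Delta_s\|^2\le(m_S+m'_S)R+\omega_s\Lambda .
\end{equation}
By \eqref{eq:as2} for both copies, it suffices to bound
$N^{-1}\|\sum_{i\in S}\{\bar\xi_s(x_i)-\bar\xi_s(x'_i)\}\|^2$. The indices that are far
in either copy contribute at most $Ce^{-cs}(m\Theta+m'\Theta')$, by \eqref{eq:zeta} and
\eqref{eq:far}. Given the unordered pairs, the other summands are independent and
symmetric. Their squared norms add up to at most $CN(m_S+m_S')$. So
\eqref{eq:selfnorm} proves the claim.

H\"older's inequality gives $\E(m_S+m_S')\le C\delta^{1-2/q}\le Ce^{-ct}$. Since
$m_S+m_S'$ is tame, Cauchy--Schwarz gives $\E[(m_S+m_S')R]\le Ce^{-ct}$. Also
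$|S|/N\le\min(m_S,1)$. From \eqref{eq:Delta}, \eqref{eq:as1} and \eqref{eq:Lambda}, we
obtain
\begin{equation}\label{eq:small}
 \sup_{s\le t}\E\big[N\|\Delta_s\|^2+|S|\,\|w_s-w'_s\|^2\big]
 \le\vartheta:=C\big(e^{-ct}+N^{1-q/2}\big).
\end{equation}

\emph{Step 3: the law changes little.} The set $S$ is known at time $0$. Hence
$\iota(X,X')$ is an It\^o process driven by the exchanged Brownian motions. Compare its
drift with the one that \eqref{eq:particles} prescribes at its current position. In the
first copy, the excess field is $\Delta_s$ for $i\notin S$, and $\Delta_s+w'_s-w_s$ for
$i\in S$. In the second copy the signs are reversed. By (F3) and \eqref{eq:small},
$\KL(\iota_\#\mathbb M\|\mathbb M)\le Ct\vartheta$.

Write $\mathbb M\wedge\iota_\#\mathbb M=g\,\mathbb M$, with $0\le g\le1$. Pinsker's
inequality gives $\E(1-g)\le C\sqrt{t\vartheta}$. The measure $g\,\mathbb M$ is invariant
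under $\iota$, so
\[
 \E\Big[g\Big\langle w_t-w'_t,\sum_jD_j\Big\rangle\Big]
 =-\E\Big[g\Big\langle w_t-w'_t-2\Delta_t,\sum_jD_j\Big\rangle\Big].
\]
Both sides therefore equal $\E[g\langle\Delta_t,\sum_jD_j\rangle]$. It follows that
\[
 U=(1-g)(w_t-w'_t)+g\Delta_t
\]
satisfies \eqref{eq:U}. By \eqref{eq:as1} and \eqref{eq:Delta}, it also satisfies
$N\|U\|^2\le R+\omega_t\Lambda$. Finally,
\[
 \sqrt N\,\E\|U\|\le C(\E(1-g))^{1/2}+\vartheta^{1/2}\le C((1+t)\vartheta)^{1/4}.
\]

\emph{Step 4: integration in time.} Lemma~\ref{lem:block} and \eqref{eq:split} now give
\[
 \E[\ell_t\|\phi_t\|^2]\le C\varrho\,(1+t)\big(e^{-ct}+N^{-c}\big).
\]
H\"older's inequality and Theorem~\ref{thm:global} give a second bound,
\[
 \E[\ell_t\|\phi_t\|^2]\le k\,p_t^{1-2/q}(\E\|\phi_t\|^q)^{2/q}\le Ce^{-ct}.
\]
Use the first for $t\le C_1\log(2N)$ and the second afterwards. For $C_1$ large, the
integral is at most $C\varrho+CN^{-2}\le C\varrho$.
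\end{proof}

\subsection{Relative entropy and total variation}

\begin{theorem}[Sharp uniform-in-time marginal chaos]\label{thm:local}
Let Assumptions~\ref{ass:target} and~\ref{ass:kernel} hold, and let
$\mu_0\in\mathcal P_q$ with $q\in[2,3]$. Then, for all $1\le k\le N$,
\[
 \sup_{t\ge0}\KL(P^{(k)}_{N,t}\|\mu_t^{\otimes k})
 \le C\Big(\frac{k^2}{N^2}+\frac{k^{q/2}}{N^{q-1}}\Big).
\]
In particular, if $\mu_0\in\mathcal P_3$, then
\[
 \sup_{t\ge0}\KL(P^{(k)}_{N,t}\|\mu_t^{\otimes k})\le C\frac{k^2}{N^2},\qquad
 \sup_{t\ge0}\|P^{(k)}_{N,t}-\mu_t^{\otimes k}\|_{\TV}\le C\frac kN .
\]
\end{theorem}

\begin{proof}
Let $\rho_t$ be the conditional law of $(X_1(t),\dots,X_k(t))$ given $(x_1,\dots,x_k)$,
and let $Q_t=\bigotimes_{i\le k}\nu^{x_i}_t$. We prove the stronger bound
\begin{equation}\label{eq:H}
 H(t):=\E\,\KL(\rho_t\|Q_t)
 =\KL\big(\Law(Z_1,\dots,Z_k)\,\|\,\mathfrak q_t^{\otimes k}\big)\le C\varrho .
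\end{equation}
Superadditivity of entropy over the blocks gives $H\le\E\log F_t/n\le Ck/N$. This settles
the case $q=2$, so let $q>2$.

Superadditivity also gives $\KL(\Law(Z_1)\|\mathfrak q_t)\le H/k$. Suppose that
$\|g(x,y)\|\le|x|+\jb y$. By \eqref{eq:tail}, $\|g(x,\cdot)\|_{\psi_2}\le C\jb x$ under
$\nu^x_t$. Apply the weighted Pinsker inequality given $x_1$, and then Cauchy--Schwarz in
$x_1$. This gives $k\|\E g(Z_1)-\int g\,d\mathfrak q_t\|^2\le CH$. By \eqref{eq:zeta}, we
deduce
\begin{equation}\label{eq:means}
 k\|\bar w_t\|^2\le CH,\qquad
 k\|\E\zeta_t(Z_1)+v_t\|^2\le Ce^{-ct}H\quad(t\ge t_0),
\end{equation}
where the first bound holds for all $t\ge0$. By (F3) and Proposition~\ref{prop:phi},
\[
 H(t)\le Ck\int_0^t\E\|\bar w_s+\phi_s\|^2ds\le C\int_0^t(H(s)+\varrho)\,ds .
\]
Hence $H\le C\varrho$ on $[0,t_0]$.

For $t\ge t_0$, apply Lemma~\ref{lem:chain} given $(x_1,\dots,x_k)$, and average. Young's
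inequality shows that $\bar I=\E I(\rho_t\|Q_t)$ is locally integrable, which justifies
the averaging. We get
\[
 H'=-\varepsilon\bar I
 +\E\sum_{i\le k}(\bar w_t+\phi_t)(X_i)\cdot\nabla_i\log\frac{\rho_t}{Q_t}(X_1,\dots,X_k).
\]
The part containing $\phi_t$ is at most $\frac\varepsilon2\bar I+Ck\,\E\|\phi_t\|^2$. The
field $\bar w_t$ is deterministic, so integration by parts turns the other part into
\[
 -k\big\langle\bar w_t,\E[\xi(X_1(t))+\zeta_t(Z_1)]\big\rangle
 =-k\|\bar w_t\|^2-k\big\langle\bar w_t,\E\zeta_t(Z_1)+v_t\big\rangle .
\]
With \eqref{eq:means} and Proposition~\ref{prop:phi}, this yields
\begin{equation}\label{eq:Hdiff}
 H'+\frac\varepsilon2\bar I+\frac k2\|\bar w_t\|^2\le Ce^{-ct}H+C\varrho .
\end{equation}
Gr\"onwall's lemma gives $H(t)+k\int_0^t\|\bar w_s\|^2ds\le C(1+t)\varrho$. In particular,
the right side of \eqref{eq:Hdiff} is at most $C\varrho$.

Now use \eqref{eq:partialLSI}, and bound the entropy of the late coordinates by (F3).
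Since $\E\ell_t=kp_t$ and $\ell_t\le\ell_s$ for $s\le t$,
\begin{align*}
 H(t)&\le C\bar I(t)+C\int_0^t\E\big[\ell_t\|\bar w_s+\phi_s\|^2\big]ds\\
 &\le C\bar I(t)+Cp_t(1+t)\varrho+C\int_0^t\E\big[\ell_s\|\phi_s\|^2\big]ds
 \le C\bar I(t)+C\varrho .
\end{align*}
Thus \eqref{eq:Hdiff} gives $H'+cH\le C\varrho$, which proves \eqref{eq:H}. The total
variation bound follows from Pinsker's inequality.
\end{proof}

\subsection{Wasserstein distance}

Let $r_{N,d}$ equal $N^{-1/2}$ for $d<4$, $N^{-1/2}\log(1+N)$ for $d=4$, and $N^{-2/d}$
for $d>4$. For $N$ independent samples from a law with bounded fifth moment, the expected
squared $W_2$ error of the empirical measure is $O(r_{N,d})$ \cite{FG15}.

\begin{corollary}[Uniform-in-time PoC in $W_2$]\label{cor:W2}
Let Assumptions~\ref{ass:target} and~\ref{ass:kernel} hold, and suppose that
$\int e^{a_0|x|^2}d\mu_0<\infty$ for some $a_0>0$. Then, for all $1\le k\le N$,
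\[
 \sup_{t\ge0}W_2^2(P^{(k)}_{N,t},\mu_t^{\otimes k})\le C\frac{k^2}{N^2},\qquad
 \sup_{t\ge0}\E W_2^2(\mu^N_t,\mu_t)\le Cr_{N,d}.
\]
\end{corollary}

\begin{proof}
Let $f_t=\int f^x_t\,\mu_0(dx)$, and let $\delta=Ce^{-ct}$ be as in \eqref{eq:pointwise}.
For large $t$, Jensen's inequality gives $|\log f_t(y)|\le C\delta\jb y^2$. The probability
measure $\lambda_y(dx)=f^x_t(y)\mu_0(dx)/f_t(y)$ then satisfies
$\int e^{a_0|x|^2/2}d\lambda_y\le e^{C\jb y^2}$. Hence $\int|x|^2d\lambda_y\le C\jb y^2$, and
\[
 |\nabla\log f_t(y)|^2\le\int|\nabla\log f_t^x(y)|^2\lambda_y(dx)\le C\delta\jb y^2 .
\]
By Lemma~\ref{lem:LSI}, $\mu_t$ satisfies a uniform LSI for $t$ beyond some $t_1$.
Tensorization and the Otto--Villani theorem \cite{OV00} give
$W_2^2(\cdot,\mu_t^{\otimes k})\le C\,\KL(\cdot\|\mu_t^{\otimes k})$. The first claim for
$t\ge t_1$ follows from Theorem~\ref{thm:local}.

For $t\le t_1$, the laws $\nu_t^x$ satisfy the same transport inequality uniformly in $x$,
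because $b_t$ is uniformly Lipschitz \cite[Proposition~7.9]{BK26}. By tensorization and
convexity, $W_2^2(P^{(k)}_{N,t},\mu_t^{\otimes k})\le\E W_2^2(\rho_t,Q_t)\le CH(t)$. Now
apply \eqref{eq:H}.

Finally, couple $P^N_t$ and $\mu_t^{\otimes N}$ optimally. By the case $k=N$, the expected
squared $W_2$ distance between the two empirical measures is at most $C/N$. The fifth
moment of $\mu_t$ is bounded in $t$ by \eqref{eq:tail}. The triangle inequality gives the
second claim.
\end{proof}

\section{Optimality of the rates}\label{sec:sharp}

We use the constant-kernel model, which also appears in \cite[Section~7.4]{BK26}.

\begin{proposition}[Lower bounds]\label{prop:sharp}
Let $d=1$, $\varepsilon=1$, $V(x)=x^2/2$ and $K\equiv1$.
\begin{itemize}
\item[(a)] If $\mu_0=\pi$, then $\E\,\KSD_\pi(\mu^N_1,\mu_1)\ge cN^{-1/2}$. For
$1\le k\le N$, the total variation and $W_2$ distances between $P^{(k)}_{N,1}$ and
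$\mu_1^{\otimes k}$ are at least $ck/N$, and
$\KL(P^{(k)}_{N,1}\|\mu_1^{\otimes k})\ge ck^2/N^2$.
\item[(b)] For each $q\in[2,3)$ there is $\mu_0\in\mathcal P_q$, with a smooth positive
density and $\KL(\mu_0\|\pi)<\infty$, such that for all large $N$ and all $k\le N/2$,
\[
 \KL(P^{(k)}_{N,1}\|\mu_1^{\otimes k})\ge\frac{c\,k^{q/2}}{N^{q-1}(\log N)^{1+q/2}} .
\]
\end{itemize}
\end{proposition}

\begin{proof}
With $\bar X=N^{-1}\sum_iX_i$, the system is $dX_i=-(X_i+\bar X)\,dt+\sqrt2\,dW_i$. If
$\mu_0$ is centered, then $v_t=0$ and $\mu_t$ is the Ornstein--Uhlenbeck flow.

(a) The vector $X(1)$ is centered Gaussian, with covariances $\delta_{ij}-\theta_0/N$, where
$\theta_0=(1-e^{-4})/2$. Hence $k^{-1/2}\sum_{i\le k}X_i(1)$ has variance $1-\theta_0k/N$.
The same statistic is standard normal under $\mu_1^{\otimes k}$. These two normal laws are
at distance at least $ck/N$ in total variation and in $W_2$. Pinsker's inequality gives
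the entropy bound. Finally, $\KSD_\pi(\mu_1^N,\mu_1)=|\bar X(1)|$, and $\bar X(1)$ has
variance $(1-\theta_0)/N$.

(b) Let $\Xi$ be centered and bounded below, with $\PP(\Xi>r)\asymp r^{-q}(\log r)^{-2}$ as
$r\to\infty$. Let $\mu_0$ be the convolution of its law with $\pi$. This law has the stated
properties and the same order of right tail. For a constant $M\ge1$, put
\[
 u=M\sqrt{\frac{\log N}k},\qquad E=\Big\{y\in\R^k:\frac1k\sum_{i\le k}y_i\le-u\Big\}.
\]
Since $\Xi$ is bounded below and has finite variance,
$\int e^{-\lambda y}\mu_1(dy)\le e^{C\lambda^2}$ for $\lambda\ge0$. We may therefore fix $M$
so that $\mu_1^{\otimes k}(E)\le N^{-3}$.

Solving the linear system shows that, for each $j>k$,
\[
 \frac1k\sum_{i\le k}X_i(1)=-c_0\frac{x_j}N+G_j,\qquad c_0=e^{-1}-e^{-2}.
\]
Here $G_j$ is centered, is independent of $x_j$, and has variance at most $C/k$. Let
$p=\mu_0(x>2Nu/c_0)$ and $E_j=\{x_j>2Nu/c_0,\ G_j\le u\}$. On $E_j$, the first $k$
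particles lie in $E$. For large $N$, Chebyshev's inequality gives $\PP(E_j)\ge p/2$. Also
$\PP(E_i\cap E_j)\le p^2$ for $i\ne j$, and $Np\to0$ uniformly in $k$. By Bonferroni's
inequality, for large $N$,
\[
 P:=P^{(k)}_{N,1}(E)\ge\frac{Np}8
 \ge\frac{c\,k^{q/2}}{N^{q-1}(\log N)^{2+q/2}}\ge N^{-2}.
\]
Restricting the entropy to the partition $\{E,E^c\}$ gives
\[
 \KL(P^{(k)}_{N,1}\|\mu_1^{\otimes k})
 \ge P\log\frac P{\mu_1^{\otimes k}(E)}-P\ge P(\log N-1).\qedhere
\]
\end{proof}

In part (b), a single distant particle displaces all the others through the unbounded
factor $\nabla V$ in the Stein velocity. Taking $k=1$ shows that no moment assumption of
order below three implies the rate $k^2/N^2$.

\section{Conclusion and discussion}\label{sec:disc}

At a fixed noise level, the uniform-in-time PoC exponents for \eqref{eq:particles} can be
taken independent of the noise, the LSI constant and the kernel. In relative entropy, the
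best exponent over this class of models is set by the number of moments of $\mu_0$.

Several questions remain. Our constants depend on $\varepsilon$ and $d$, and we do not
address the limit $\varepsilon\downarrow0$ raised in \cite[Section~9.2]{BK26}. For $q<3$,
the entropy bounds match only up to a logarithmic factor, and we do not claim that the
total variation rate obtained from them is optimal. Corollary~\ref{cor:W2} still assumes a
sub-Gaussian initial law.

\appendix
\section{Differentiating the relative entropy}

\begin{lemma}[Entropy identity with an adapted drift]\label{lem:chain}
Let $Y=(Y_i)$ start at a finite configuration $\bx$ and solve
$dY_i=\{b_t(Y_i)+a_i(t)\}dt+\sqrt{2\varepsilon}\,dW_i$. Assume that $a$ is progressively
measurable and that $\E\int_0^T|a|^2dt<\infty$ for all $T$. Let $\rho_t=\Law(Y(t))$ and
$Q_t=Q^\bx_t$. On $[t_0,\infty)$, the function $I(\rho_t\|Q_t)$ is locally integrable,
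$\KL(\rho_t\|Q_t)$ is locally absolutely continuous, and almost everywhere
\[
 \frac d{dt}\KL(\rho_t\|Q_t)=-\varepsilon I(\rho_t\|Q_t)
 +\E\Big[a(t)\cdot\nabla\log\frac{\rho_t}{Q_t}(Y(t))\Big].
\]
\end{lemma}

\begin{proof}
Work on $[t_0,T]$, and let constants depend on $\bx$ and $T$. By \eqref{eq:pointwise},
$|\log Q_t|+|\nabla\log Q_t|^2\le C\jb y^2$. The second moments of $\rho_t$ are bounded.
With (F3), it follows that $\rho_{t_0}\log\rho_{t_0}$ is integrable.

Write $b_t$ also for the field $(b_t(y_i))_i$, and put $\hat a_t(y)=\E[a(t)\mid Y(t)=y]$.
Then $\rho$ solves the Fokker--Planck equation with drift $b+\hat a\in L^2(\rho_t\,dt)$.
A solution with finite initial entropy, bounded second moments and square-integrable drift
satisfies $\nabla\log\rho\in L^2(\rho_t\,dt)$ \cite[Theorem~7.4.1]{BKRS15}. Thus $\rho$ and
$Q$ solve continuity equations with velocities
\[
 u=b+\hat a-\varepsilon\nabla\log\rho,\qquad\bar u=b-\varepsilon\nabla\log Q,
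\]
both in $L^2(\rho_t\,dt)$. The chain rule for the entropy along curves with
square-integrable velocity and integrable Fisher information
\cite[Sections~10.1.2 and~10.4]{AGS08} shows that $\int\rho_t\log\rho_t$ is absolutely
continuous. Its derivative is $\int u\cdot\nabla\log\rho_t\,d\rho_t$.

Next, test the equation for $\rho$ with $\chi(y/r)\log Q_t$, where $\chi$ is a smooth
compactly supported cutoff equal to $1$ on the unit ball. Use
$\partial_t\log Q=-\nabla\cdot\bar u-\bar u\cdot\nabla\log Q$, and integrate the divergence
by parts. The terms containing $\nabla\chi$ are bounded by
$C\int_{|y|\ge r}(1+|u|\jb y)\,d\rho_t$, whose time integral vanishes as $r\to\infty$.
Therefore
\[
 \frac d{dt}\int\log Q_t\,d\rho_t
 =\int\Big(u\cdot\nabla\log Q_t+\bar u\cdot\nabla\log\frac{\rho_t}{Q_t}\Big)d\rho_t .
\]
Subtracting, the derivative of $\KL(\rho_t\|Q_t)$ is
$\int(u-\bar u)\cdot\nabla\log(\rho_t/Q_t)\,d\rho_t$, as claimed.
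\end{proof}

\end{document}
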